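# Exact reparameterization of analytic and smooth regression models with the minimal number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative tests for parameter redundancy rest on a local argument that requires constant rank. This paper proves their global form for multi-input-multi-output models on connected open domains. Two models are called equivalent if they realize exactly the same input–output functions, and $r\ge1$ denotes the largest number of linearly independent parameter derivatives. First, every real analytic model is reduced to an equivalent model on $\mathbb R^r$ by an analytic substitution of its parameters. Second, every $C^\infty$ model is reduced to an equivalent $C^\infty$ model on $\mathbb R^r$ by a continuous substitution, which in general cannot be $C^1$. No equivalent $C^1$ model has fewer than $r$ parameters. A $C^k$ model with $p$ parameters is equivalent to a $C^1$ model with $r-1+\lceil(p-r+1)/k\rceil$ parameters, which is optimal in the worst case. Consequently, the determinant criterion of Yang, Hu and Cournède holds globally, with any number of inputs and outputs, for $C^2$ models whose parameter derivatives are analytic in the input. It fails for $C^1$ models.

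*Keywords:* Identifiability; Parameter redundancy; Reparameterization; Wronskian; Nonlinear regression

## 1. Introduction

A model $y=f(x,\theta)$ is parameter redundant when fewer parameters can describe the same input–output behaviors. Yang, Hu and Cournède [26] studied this property for generalized constraint neural network (GCNN) models. Their main result, Theorem 3, states that a differentiable single-input-single-output (SISO) model is redundant exactly when the Wronskian of its parameter derivatives vanishes identically. Their Theorem 4 gives a companion test by linear dependence. They left the extension of the determinant test to multi-input-multi-output (MIMO) models open.

Independent derivatives easily rule out redundancy. The converse has to produce a smaller model. The argument in [26], and the later ones known to us for general nonlinear models, do so only near a point where the rank of the derivatives is constant. Three difficulties remain:

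- *Singular parameter values.* The rank drops, for example, when a weight vanishes or two hidden units coincide. The reduced model must still realize the corresponding functions.
- *A single model.* Local reductions give many unrelated small models. Analytic ones cannot be joined by cutoff functions.
- *Regularity.* Differentiability alone is insufficient, so the right hypothesis has to be found.

This paper resolves all three for models on connected open domains. Let $p$ be the number of parameters and $r\ge1$ the maximal rank. We construct a map $\psi$ from $\mathbb R^q$ into the parameter space such that $f(x,\psi(\beta))$ realizes every function of the original model.

| Class of $f$ | $q$ | Class of $\psi$ | Class of $f(x,\psi(\beta))$ |
|---|---|---|---|
| analytic | $r$ | analytic | analytic |
| $C^\infty$ | $r$ | continuous | $C^\infty$ |
| $C^k$, $1\le k<\infty$ | $r-1+\lceil (p-r+1)/k\rceil$ | continuous | $C^1$ |

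Among equivalent $C^1$ models, $q$ is minimal for every model in the first two rows, and for some model in the third. No constant rank assumption is made, and no parameter value is discarded. These are existence theorems, and we claim no algorithm for computing $\psi$.

The paper is organized as follows. Section 2 introduces the models. Section 3 defines redundancy and reviews existing methods. Sections 4 and 5 treat analytic and differentiable models, respectively. Section 6 derives the criteria and gives examples showing sharpness. Section 7 concludes.

## 2. Static deterministic models

A *model* is a map $f:X\times S\to\mathbb R^m$, where $X\subset\mathbb R^n$ and $S\subset\mathbb R^p$ are nonempty connected open sets. Regularity is joint in $(x,\theta)$, and "smooth" means $C^\infty$. The sigmoidal and radial basis GCNN models of [26], with positive widths, are analytic examples.

Write $F(\theta)=f(\cdot,\theta)$. For a map $\phi$ into $S$, write $f_\phi(x,b)=f(x,\phi(b))$. An *observation* is one component of $f(x,\cdot)$ for a fixed $x$. The open ball of radius $R$ about the origin is $B_R$, and $e_1,e_2,\dots$ is the standard basis.

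**Definition 1** (*Rank*). For a $C^1$ model, $\rho(\theta)$ is the dimension of the span of the functions $\partial f(\cdot,\theta)/\partial\theta_j$, $1\le j\le p$. Equivalently, it is the dimension of the span of the gradients at $\theta$ of all observations. The rank of $f$ is $r=\max_S\rho$.

If $r=0$, the model does not depend on $\theta$. We assume $r\ge1$ for the given model $f$. Substitution by a $C^1$ map does not increase the rank at any point.

**Lemma 1** (*Adapted coordinates*). *Let $\rho(\theta_0)=\mu$, and let $u$ consist of $\mu$ observations with independent gradients at $\theta_0$. Complete $u$ by linear functions $v$ to coordinates $(u,v)$ near $\theta_0$, ranging over an open box. Then $\partial_vf(\cdot,u,v)=0$ at every point of the box where $\rho=\mu$. If $\mu=r$, then $F$ is independent of $v$ on the box.*

**Proof.** Where $\rho=\mu$, the gradients of the components of $u$ span the gradients of all observations. If $\mu=r$, this holds throughout the box. □

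These coordinates are as regular as $f$.

**Lemma 2** (*Joining*). *Let $q\ge1$, and let $\phi_i:B_4\subset\mathbb R^q\to S$, $i\ge1$, be continuous, with each $f_{\phi_i}$ of class $C^l$, $1\le l\le\infty$. Suppose that $f$ is $C^l$. Let $c_i=t_ie_1$, where $t_{i+1}\ge t_i+10$. There is a continuous $\psi:\mathbb R^q\to S$ such that $f_\psi$ is $C^l$ and $\psi(c_i+b)=\phi_i(b)$ for $b\in\overline B_3$. If all $\phi_i$ are smooth, so is $\psi$.*

**Proof.** Take a smooth $\chi:\mathbb R^q\to[0,1]$ supported in $B_4$ and equal to 1 on $\overline B_3$. As $S$ is open and connected, there is a smooth path $\sigma:\mathbb R\to S$ equal to $\phi_i(0)$ on $[t_i-4,t_i+4]$. Put $\psi(c_i+b)=\phi_i(\chi(b)b)$ for $b\in B_4$, and $\psi(b)=\sigma(b_1)$ outside these balls. The two formulas agree near the boundary of each ball. □

## 3. Parameter redundancy: basic concepts and existing methods

**Definition 2** (*Observational equivalence*). A model $g$ with inputs in $X$ and parameters in an open set $S'\subset\mathbb R^q$, not necessarily connected, is equivalent to $f$ if $\{g(\cdot,\beta):\beta\in S'\}=F(S)$.

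**Definition 3** (*Parameter redundancy*). The model $f$ is parameter redundant if it is equivalent to a $C^1$ model with fewer than $p$ parameters.

These definitions make Definitions 2 and 3 of [26] precise. Equality of images is also the requirement on a reparameterization in [10]. Some regularity of $g$ is needed, since a space-filling curve would reduce every model to one parameter.

**Lemma 3.** *If a $C^1$ model $g$ with $q$ parameters realizes every function in $F(S)$, then $q\ge r$.*

**Proof.** Choose $r$ observations of $f$ with independent gradients at some point. Their joint values fill an open subset of $\mathbb R^r$. The same observations of $g$ form a $C^1$ map whose image contains that set. If $q<r$, the image has measure zero, a contradiction. □

**Remark 1.** Redundancy is sometimes defined by a factorization $f(x,\theta)=g(x,\beta(\theta))$, as in [22]. If $\beta$ must be continuous, the rank test is false globally. Indeed, $f=\tanh(\theta^{\mathrm T}x/|\theta|)$ on $S=\mathbb R^p\setminus\{0\}$, $p\ge2$, has rank $p-1$. By the Borsuk–Ulam theorem, every continuous $\beta:S\to\mathbb R^{p-1}$ identifies some pair $\pm\theta$, although $F(\theta)\ne F(-\theta)$.

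Catchpole and Morgan [4] introduced a derivative matrix test for exponential families, and Cole, Morgan and Titterington [5] extended it to exhaustive summaries. Ran and Hu [16,17] treated MIMO learning machines and obtained the intrinsic number of parameters from the rank theorem; see the review [18]. Sontag [19,20] uses the same function $\rho$, and Lemma 1 is the standard local reduction found there. The reductions in these works apply near points of constant rank. The usual practical step, fixing some parameters, can lose functions.

**Example 1.** The analytic model $f=e^{-\alpha x}(a_1+a_2x)(b_1+b_2x)$ on $S=\mathbb R^5$ has rank 4. Fixing $\alpha$ loses the other damping rates. Fixing $a_1=0$ loses the function $1$, and fixing $a_1\ne0$ loses $x^2$. The other coefficients behave similarly. Thus no parameter can be fixed, but the substitution $(a_1,a_2)=(\cos t,\sin t)$ gives an equivalent model on $\mathbb R^4$.

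The closest global result we know is Fernando's solution of Shiota's conjecture [7]. It shows that a $d$-dimensional image of a Euclidean space under a Nash map (an analytic semialgebraic map) is a Nash image of $\mathbb R^d$. This yields an equivalent model with $r$ parameters when, for instance, $f$ is a polynomial and $S=\mathbb R^p$. It does not cover general transcendental models, and its conclusion does not supply a substitution $\psi$.

For differentiable maps, the number $r-1+(p-r+1)/k$ is the classical bound on the dimension of the values taken where the rank is below $r$ [6,13,27]. Box dimension bounds can be converted into Lipschitz coverings [1]. Such coverings may leave the given set and have no further regularity, so they do not give equivalent smooth models.

## 4. Exact reparameterization of analytic models

**Theorem 1.** *If $f$ is analytic of rank $r\ge1$, there is an analytic map $\psi:\mathbb R^r\to S$ such that $f_\psi$ is equivalent to $f$.*

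We cover $F(S)$ by countably many local pieces, show that the covering survives suitable perturbations, and interpolate the pieces by one analytic map. Three classical results are used.

**(H)** *Resolution of singularities* ([8]; [24, Theorem 2.3]). Let $J$ be analytic and not identically zero near a point of $\mathbb R^r$. There is a proper analytic map $\pi$ from an analytic $r$-manifold $Y$ onto a neighborhood of that point with the following property. In suitable coordinates centered at any point of $Y$, both $J\circ\pi$ and $\det D\pi$ are monomials times nonvanishing analytic functions.

**(C)** *A consequence of Cartan's Theorem B* [3]. Let $h\not\equiv0$ be analytic on $\mathbb R^r$, and let $\varphi$ be analytic near $\{h=0\}$. There is an analytic $\varphi_0$ on $\mathbb R^r$ such that $(\varphi-\varphi_0)/h$ extends analytically across $\{h=0\}$.

**(W)** *Whitney approximation* [25]. If $\zeta$ is smooth and $\varepsilon$ is positive and continuous on $\mathbb R^r$, some analytic $\zeta'$ satisfies $|\zeta-\zeta'|+|D\zeta-D\zeta'|<\varepsilon$ everywhere.

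**Lemma 4.** *There are countably many analytic maps $\phi_i:U_i\to S$, with $U_i$ an open ball in $\mathbb R^{d_i}$ and $0\le d_i\le r$, such that $f_{\phi_i}$ has rank $d_i$ and $F(S)=\bigcup_iF(\phi_i(U_i))$.*

**Proof.** Let $\phi:U\to S$ be analytic on a ball in $\mathbb R^d$, and suppose that $f_\phi$ has rank $d'<d$. We show that $F\circ\phi$ takes all its values on a countable union of analytic hypersurfaces. The lemma follows by covering $S$ with countably many balls and repeating this step at most $p$ times, covering each hypersurface by countably many charts.

Choose $d'$ observations $E$ of $f_\phi$ and a linear function $\lambda$ such that some minor $\Delta$ of order $d'+1$ of $D(E,\lambda)$ is not identically zero. Write $U$ as a countable union of closed balls $Q$. Given $b\in Q$, let $b^*$ maximize $\lambda$ on the compact set
$$\{b'\in Q:F(\phi(b'))=F(\phi(b))\}.$$

Suppose that $b^*$ is interior to $Q$ and $\Delta(b^*)\ne0$. By Lemma 1, $F\circ\phi$ is constant near $b^*$ along the level set of $E$. But $\lambda$ is not critical at $b^*$ on this level set, contradicting maximality. Hence $b^*\in\partial Q\cup\{\Delta=0\}$.

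Finally, $\Delta$ vanishes to finite order at each of its zeros. Each zero therefore lies on one of the hypersurfaces $\{\partial^\alpha\Delta=0,\ \nabla\partial^\alpha\Delta\ne0\}$. □

The next lemma is a variant of Tougeron's implicit function theorem [23], proved by Moser's path method [15].

**Lemma 5.** *Let $B'$ and $B$ be open balls in $\mathbb R^r$ with $\overline{B'}\subset B$. Let $\phi$ be a smooth map into $S$ defined near $\overline B$. Let $E$ consist of $r$ observations, and put $J=\det D(E\circ\phi)$. There is $\varepsilon>0$ such that, for every smooth $\eta$ with $\|\eta\|_{C^1(\overline B)}<\varepsilon$, the map $\psi=\phi+J^2\eta$ sends $\overline B$ into $S$ and satisfies $F(\psi(B))\supset F(\phi(B'))$.*

**Proof.** For small $\varepsilon$, the maps $\psi_t=\phi+tJ^2\eta$, $0\le t\le1$, take values in a fixed compact subset of $S$. We have
$$D\psi_t-D\phi=tJ\,(2\eta\,\nabla J^{\mathrm T}+JD\eta),\qquad DE(\psi_t)-DE(\phi)=J^2\int_0^tD^2E(\psi_\tau)\eta\,d\tau .$$
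Put $M=D(E\circ\phi)$. Then $D(E\circ\psi_t)=M+JR_t$, where $R_t$ is smooth in $(t,b)$ and $|R_t|\le C\varepsilon$. Since $M\operatorname{adj}M=JI$,
$$D(E\circ\psi_t)=ML_t,\qquad L_t=I+(\operatorname{adj}M)R_t,$$
and $L_t$ is invertible for small $\varepsilon$. Define
$$\xi_t=-JL_t^{-1}(\operatorname{adj}M)\,DE(\psi_t)\eta,\qquad V_t=J^2\eta+(D\psi_t)\xi_t .$$
Substitution gives $DE(\psi_t)V_t=0$.

Where $J\ne0$, the matrix $DE(\psi_t)$ has rank $r$, so its rows span the gradients of all observations. Where $J=0$, we have $V_t=0$. In both cases,
$$D_\theta f(x,\psi_t)V_t=0\quad\text{for every }x. \tag{1}$$

Since $|\xi_t|\le C\varepsilon$, for small $\varepsilon$ every solution of $\dot b=\xi_t(b)$ starting in $B'$ remains in $B$ up to time 1. By (1), $F(\psi_t(b(t)))$ is constant in $t$. Thus $F(\psi(b(1)))=F(\phi(b(0)))$. □

Lemma 5 requires exact interpolation along $\{J=0\}$, a set that may reach the boundary of the domain. We bend it into a union of spheres, so that different pieces do not interfere. Put
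$$\ell_j(b)=|b-e_j|^2-1,\qquad \ell=(\ell_1,\dots,\ell_r),\qquad \Lambda=\ell_1\cdots\ell_r .$$
Then $\ell(0)=0$, $D\ell(0)=-2I$, and $\{\Lambda=0\}\subset\overline B_2$.

**Lemma 6.** *There are analytic maps $\phi_i:B_4\subset\mathbb R^r\to S$, integers $N_i\ge1$ and numbers $\varepsilon_i>0$, $i\ge1$, with the following property. Whenever $\eta_i$ is smooth and $\|\eta_i\|_{C^1(\overline B_3)}<\varepsilon_i$ for each $i$, the maps $\psi_i=\phi_i+\Lambda^{N_i}\eta_i$ send $\overline B_3$ into $S$, and $\bigcup_iF(\psi_i(B_3))=F(S)$.*

**Proof.** The inclusion in $S$ holds for small $\varepsilon_i$. It suffices to cover $F(\phi(U))$ for each map $\phi:U\subset\mathbb R^d\to S$ of Lemma 4. Below, $\kappa>0$ is small enough for the displayed maps to be defined on $B_4$.

(i) Suppose that $d<r$. For $a\in U$, take $N=1$ and
$$\phi_a(b)=\phi\big(a+\kappa(\ell_1(b),\dots,\ell_d(b))\big).$$
Every map $\phi_a+\Lambda\eta$ agrees with $\phi_a$ on the sphere $\{\ell_r=0\}$. As $\ell$ is a local diffeomorphism at 0, the image of this sphere under $(\ell_1,\dots,\ell_d)$ contains a neighborhood of 0. So the perturbed image contains $\phi(V_a)$ for a neighborhood $V_a$ of $a$ independent of $\eta$. Countably many $V_a$ cover $U$.

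(ii) Suppose that $d=r$. Choose observations $E$ with $\det D(E\circ\phi)\not\equiv0$. Applying (H) to this determinant, we cover $U$ by countably many sets $\pi(Y)$. In the coordinates of (H) centered at $a\in Y$, the determinant of $D(E\circ\phi\circ\pi)$ is a monomial times a nonvanishing function. In these coordinates put
$$\phi_a(b)=\phi(\pi(\kappa\ell(b))).$$
Near 0, the function $J=\det D(E\circ\phi_a)$ is a monomial in the $\ell_j$ times a nonvanishing analytic function. Hence $\Lambda^N=J^2\omega$ near a small closed ball $\overline B$ about 0, for some $N\ge1$ and some analytic $\omega$.

Apply Lemma 5 to $\omega\eta$, with a smaller concentric ball $B'$. For all sufficiently $C^1$-small $\eta$, the map $\phi_a+\Lambda^N\eta$ realizes every function in $F(\phi(\pi(V_a)))$, where $V_a=\kappa\ell(B')$ is a neighborhood of $a$. Since $\pi$ is proper, $Y$ is $\sigma$-compact, and countably many $V_a$ cover it. □

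**Proof of Theorem 1.** Take the data of Lemma 6. Choose $c_i=t_ie_1$ with $t_1\ge10$, $t_{i+1}\ge t_i+10$ and $\sum_iN_it_i^{-2}<\infty$. Put
$$h(b)=\prod_{i\ge1}\prod_{j=1}^r\left(\frac{\ell_j(b-c_i)}{\ell_j(b-c_i)+2}\right)^{N_i}.$$
Extend the polynomials $\ell_j$ to the complex tube $|\operatorname{Im}b|<1/2$. There the denominators have positive real part, and each fraction is $1+O(t_i^{-2})$ uniformly on compact sets. So $h$ is analytic and its zeros are those of its factors. Its real zeros lie in the balls $c_i+\overline B_2$. On $B_4$ we have $h(c_i+b)=\Lambda(b)^{N_i}h_i(b)$, with $h_i$ analytic.

Lemma 2 gives a smooth $\tilde\psi:\mathbb R^r\to S$ with $\tilde\psi(c_i+b)=\phi_i(b)$ on $\overline B_3$. It is analytic near $\{h=0\}$. By (C), applied to each component,
$$\tilde\psi=\psi_0+h\zeta,$$
where $\psi_0$ is analytic and $\zeta$ is smooth on $\mathbb R^r$. Approximate $\zeta$ by an analytic $\zeta'$ using (W), and define the analytic map
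$$\psi=\psi_0+h\zeta'=\tilde\psi+h(\zeta'-\zeta).$$
On $\overline B_3$ we have $\psi(c_i+b)=\phi_i(b)+\Lambda(b)^{N_i}\eta_i(b)$, where $\eta_i(b)=h_i(b)(\zeta'-\zeta)(c_i+b)$.

The balls form a locally finite family. We can therefore choose the tolerance in (W) so that $\psi(\mathbb R^r)\subset S$ and $\|\eta_i\|_{C^1(\overline B_3)}<\varepsilon_i$ for all $i$. Lemma 6 gives $F(\psi(\mathbb R^r))=F(S)$. □

**Remark 2.** The reduced model has rank $r$, since otherwise a second reduction would contradict Lemma 3. It is therefore locally identifiable outside a proper analytic subset of $\mathbb R^r$. Local identifiability everywhere cannot be required. Consider $f=\theta_1+\theta_1\theta_2x$ on $\mathbb R\times\mathbb R^2$, and any equivalent continuous model $g$ with parameter space $\mathbb R^2$. The set $\{\beta:g(0,\beta)=0\}$ separates the plane, so it is not discrete. All its points give the zero function.

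## 5. Exact reparameterization of differentiable models

**Theorem 2.** *Let $f$ have rank $r\ge1$.*

*(i) If $f$ is smooth, there is a continuous $\psi:\mathbb R^r\to S$ such that $f_\psi$ is smooth and equivalent to $f$.*

*(ii) If $f$ is $C^k$, $1\le k<\infty$, and*
$$q=r-1+\left\lceil\frac{p-r+1}{k}\right\rceil, \tag{2}$$
*there is a continuous $\psi:\mathbb R^q\to S$ such that $f_\psi$ is $C^1$ and equivalent to $f$.*

We sweep through the singular parameter values with space-filling curves. The curves are rough only at points where the vanishing derivatives of $f$ compensate for the roughness.

**Lemma 7.** *Let $K\subset\mathbb R^\mu\times\mathbb R^s$ be nonempty and compact, and let $k,d$ be positive integers with $1\le s\le kd$. There are a compact set $A\subset\mathbb R^\mu\times\mathbb R^d$ and a continuous map $\Phi(b)=(u,w(b))$, defined for all $b=(u,t)\in\mathbb R^\mu\times\mathbb R^d$, such that $\Phi(A)=K$ and $w$ is smooth off $A$. With $\delta=\operatorname{dist}(b,A)$,*
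$$|w(b)-w(a)|\le C|b-a|^{1/k}\quad(a\in A),\qquad |\partial^\alpha w(b)|\le C_\alpha\delta^{1/k-|\alpha|}\quad(b\notin A,\ |\alpha|\ge1). \tag{3}$$

**Proof.** There is a $1/k$-Hölder surjection $[0,1]\to[0,1]^k$ [11]. Taking a product of $d$ copies, projecting and rescaling gives a $1/k$-Hölder map $\gamma:[0,1]^d\to\mathbb R^s$ whose image contains the projection of $K$. Put $A=\{(u,t):(u,\gamma(t))\in K\}$, and set $w(u,t)=\gamma(t)$ on $A$.

Take a Whitney partition of unity $\{\varphi_i\}$ of the complement of $A$ [21, Chapter VI]. It has bounded overlap, $|\partial^\alpha\varphi_i|\le C_\alpha\delta^{-|\alpha|}$, and there are $a_i\in A$ with $|b-a_i|\le C\delta$ on the support of $\varphi_i$. Set $w=\sum_i\varphi_iw(a_i)$ off $A$.

Let $a_0\in A$ be nearest to $b$. In the identity
$$w-w(a_0)=\sum_i\varphi_i\,\big(w(a_i)-w(a_0)\big),$$
each difference contributing at $b$ is $O(\delta^{1/k})$. This gives the derivative bounds and $|w(b)-w(a_0)|\le C\delta^{1/k}$. The first bound in (3) follows because $|a_0-a|\le2|b-a|$ for all $a\in A$. □

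A function is *flat* on a set if it vanishes there together with all its derivatives.

**Lemma 8.** *In the setting of Lemma 7, let $g(x,u,v)$ be $C^1$ on $X\times\Omega$, where $\Omega\supset K$ is open.*

*(a) Suppose that, locally uniformly in $x$, as $\tau\to0$,*
$$\sup\big\{|\partial_vg(x,u,v)|:(u_0,v_0)\in K,\ |u-u_0|\le\tau^k,\ |v-v_0|\le\tau\big\}=o(\tau^{k-1}). \tag{4}$$
*Then $g_\Phi$ is $C^1$ on $X\times\Phi^{-1}(\Omega)$.*

*(b) If $g$ is smooth and $\partial_vg$ is flat on $X\times K$, then $g_\Phi$ is smooth there.*

**Proof.** (a) For $a\in A$, use (3) and (4) with $\tau=C|b-a|^{1/k}$, $C\ge1$. The mean value inequality gives
$$g(x,u,w(b))-g(x,u,w(a))=o(|b-a|),$$
locally uniformly in $x$. Hence $g_\Phi$ is differentiable at $(x,a)$, and its derivative there is computed as though $w$ were constant. Thus everywhere
$$d(g_\Phi)=(\partial_xg)_\Phi\,dx+(\partial_ug)_\Phi\,du+R, \tag{5}$$
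where $R=(\partial_vg)_\Phi\,dw$ off $X\times A$ and $R=0$ on $X\times A$. Taking $a$ nearest to $b$ gives
$$|R|\le o(\delta^{1-1/k})\cdot C\delta^{1/k-1}=o(1).$$
So the derivative is continuous.

(b) Consider finite sums of functions $h_\Phi P$, where $h$ is smooth and flat on $X\times K$, and $P$ is a possibly empty product of derivatives of components of $w$. Extend them by zero on $X\times A$. By Taylor's theorem and (3), each is $O(\delta^N)$ for every $N$, locally uniformly in $x$. It therefore has derivative zero on $X\times A$, and its partial derivatives belong to the same class. So all functions in this class are smooth, including the components of $R$.

Flatness implies (4), so (5) holds. The components of $\partial_xg$ and $\partial_ug$ again satisfy the hypothesis of (b). Induction on $l$ in (5) shows that $g_\Phi$ is $C^l$ for all such $g$ and all $l$. □

For finite $k$, we obtain (4) from Morse's decomposition [14] in a form with parameters, due to Moreira [13]. We prove the version needed here.

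**Lemma 9.** *Let $h$ be a vector-valued $C^j$ function on $X\times\Omega$, where $j\ge0$ and $\Omega\subset\mathbb R^\mu\times\mathbb R^s$ is open. The set $Z=\{(u,v):h(\cdot,u,v)=0\}$ is a countable union of sets $\Psi(K)$ of the following kind. The map $\Psi(u,z)=(u,\zeta(u,z))$ is $C^1$ from an open subset of $\mathbb R^\mu\times\mathbb R^{s'}$ into $\Omega$, with $0\le s'\le s$. The set $K$ is a compact subset of its domain, and*
$$h_\Psi(x,u_0,z)=o(|z-z_0|^j)\quad\text{as }z\to z_0,$$
*uniformly for $(u_0,z_0)\in K$ and locally uniformly in $x$.*

**Proof.** We use induction on $j+s$. If $j=0$ or $s=0$, take the identity map and countably many compact subsets exhausting the relatively closed set $Z$.

Otherwise, let $Z'\subset Z$ be the corresponding zero set of $(h,\partial_vh)$. Apply the induction hypothesis to this $C^{j-1}$ function. For each resulting pair $(\Psi,K)$,
$$\partial_z(h_\Psi)(x,u_0,z)=(\partial_vh)_\Psi\,\partial_z\zeta=o(|z-z_0|^{j-1}).$$
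Integration along the segment from $z_0$ to $z$ gives the required estimate. This covers $Z'$.

At a point of $Z\setminus Z'$, some component of $h(x,\cdot)$, for some fixed $x$, has a nonzero derivative in some $v_i$. This component vanishes on $Z$. By the implicit function theorem, $Z$ is locally contained in the image of a $C^j$ map $\Gamma(u,v')$, $v'\in\mathbb R^{s-1}$, that preserves $u$. Countably many such images cover $Z\setminus Z'$. Apply the induction hypothesis to each $h_\Gamma$ and compose with $\Gamma$. □

**Proof of Theorem 2.** Put $l=\infty$ and $q=r$ in case (i), and $l=1$ in case (ii). A *patch of dimension $d$* is a continuous map $\phi$ from an open subset of $\mathbb R^d$ into $S$ such that $f_\phi$ is $C^l$.

It suffices to find countably many patches of dimension at most $q$ that together realize all of $F(S)$. Indeed, unused variables raise each dimension to $q$. Cover each domain by countably many balls whose doubles lie in it, rescale these balls to $B_3$, and apply Lemma 2.

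By Lemma 1, the functions in $F(\{\rho=r\})$ are realized by countably many patches $u\mapsto(u,v_0)$ of dimension $r\le q$. We cover the remaining set $\{\rho\le r-1\}$ itself by images of patches.

*Case (i).* We prove the following by induction on $p$: for every smooth model and every $\nu\ge0$, the set $\{\rho\le\nu\}$ is covered by countably many patches of dimension at most $\nu+1$. The division into flat points and hypersurfaces follows the standard proof of Sard's theorem [12].

If $p\le\nu+1$, use the identity. Otherwise, work in the coordinates of Lemma 1 near a point with $\rho=\mu\le\nu$, and let $\Sigma$ be the part of the box where $\rho=\mu$. Countably many such sets $\Sigma$ cover $\{\rho\le\nu\}$.

Let $Z_\infty$ be the relatively closed set where $\partial_vf(x,\cdot)$ is flat for every $x$. Differentiation in $x$ shows that $\partial_vf$ is flat on $X\times Z_\infty$. Lemmas 7 and 8(b), with $k=s=p-\mu$ and $d=1$, cover each compact subset of $Z_\infty$ by a patch of dimension $\mu+1$.

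At a point of $\Sigma\setminus Z_\infty$, some derivative of $\partial_vf(x,\cdot)$ is nonzero for some $x$. By continuity, $x$ can be taken with rational coordinates. The least order of such a derivative is positive, because $\partial_vf=0$ on $X\times\Sigma$. So a derivative of one lower order vanishes at the point and has nonzero gradient there.

Consequently, $\Sigma\setminus Z_\infty$ lies in countably many smooth hypersurfaces. In a chart of such a hypersurface, the restricted model has $p-1$ parameters and rank at most $\nu$ at points of $\Sigma$. The induction hypothesis applies. Taking $\nu=r-1$ proves (i).

*Case (ii).* If $k=1$, then $q=p$ and the identity is a patch. Let $k\ge2$, and use Lemma 1 near a point with $\rho=\mu\le r-1$. Apply Lemma 9 to $h=\partial_vf$ with $j=k-1$. The resulting sets $\Psi(K)$ cover the part of the box where $\rho=\mu$.

If $s'=0$, then $\Psi$ is already a patch of dimension $\mu$. Otherwise, put $g=f_\Psi$. Both $g$ and $h_\Psi$ are $C^1$. For $(u_0,z_0)\in K$, $|u-u_0|\le\tau^k$ and $|z-z_0|\le\tau$, we have, locally uniformly in $x$,
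$$|\partial_zg(x,u,z)|\le C|h_\Psi(x,u,z)|\le C|h_\Psi(x,u_0,z)|+C\tau^k=o(\tau^{k-1}).$$
This is (4). Lemmas 7 and 8(a), with $d=\lceil(p-\mu)/k\rceil$, give a patch $\Psi\circ\Phi$ covering $\Psi(K)$. Its dimension $\mu+\lceil(p-\mu)/k\rceil$ is nondecreasing in $\mu$, and so is at most $q$. □

## 6. Criteria for parameter redundancy in MIMO models

When the derivatives exist, let $W(x,\theta)$ be the matrix with $p$ columns obtained by stacking the blocks
$$\partial_x^\alpha D_\theta f(x,\theta),\qquad|\alpha|\le p-1.$$
Put $H=\det(W^{\mathrm T}W)$. For a SISO model, $H$ is the square of the determinant in [26, Eq. (3)].

**Theorem 3** (*Examination of parameter redundancy for MIMO models*). *Let $f$ be a $C^2$ model of rank $r\ge1$.*

*(a) The model is parameter redundant if and only if $r<p$.*

*(b) If $f$ is $C^k$ with $k\ge p-r+1$, the least number of parameters of an equivalent $C^1$ model is exactly $r$.*

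*(c) If $D_\theta f(\cdot,\theta)$ is analytic on $X$ for each $\theta$, then $r=\max_{x,\theta}\operatorname{rank}W(x,\theta)$. In this case, $f$ is parameter redundant if and only if $H\equiv0$.*

**Proof.** (a) If $r=p$, apply Lemma 3. If $r<p$, put $s=p-r+1\ge2$. Then $\lceil s/2\rceil\le s-1$, so (2) with $k=2$ gives $q\le p-1$.

(b) Here (2) gives $q=r$, and Lemma 3 shows that this is minimal.

(c) The rank identity is the classical generalized Wronskian argument (see [2]), which we recall. Fix $\theta$ with $\rho(\theta)\ge1$. Let $W_i$ contain the blocks with $|\alpha|\le i$, and put $r_i=\max_x\operatorname{rank}W_i(x)$. Then $1\le r_0\le r_1\le\dots\le\rho(\theta)$.

Suppose that $r_{i+1}=r_i$. On some ball, $r_i$ rows of $W_i$ are independent and span the rows of $W_{i+1}$. They form a matrix $Y(x)$ with $\partial_{x_j}Y=A_jY$ for analytic matrices $A_j$. If a constant vector $c$ satisfies $Yc=0$ at the center, uniqueness for linear differential equations along rays gives $Yc=0$ on the ball. Hence $D_\theta f(x,\theta)c=0$ on the ball, and on all of $X$ by analyticity. So $\rho(\theta)\le r_i$.

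The sequence $r_i$ thus increases strictly until it reaches $\rho(\theta)$, and $r_{p-1}=\rho(\theta)$. Now maximize over $\theta$ and apply (a). □

**Example 2.** Analyticity in the input cannot be replaced by smoothness in (c). This is Peano's phenomenon [2]. Let $\varphi(x)=e^{-1/x}$ for $x>0$ and $\varphi(x)=0$ otherwise. The model $\theta_1\varphi(x)+\theta_2\varphi(-x)$ has $H\equiv0$. But its rank is 2, so it is not redundant.

**Example 3.** The following nested construction is of the type used by Kaufman [9]; see also [6, 3.4.4]. Fix $s\ge1$ and $0<\lambda<1/2$. Let $T_1,\dots,T_{2^s}$ be homotheties of ratio $\lambda$ mapping $[0,1]^s$ onto disjoint cubes in $(0,1)^s$. Their limit set $\mathcal C$ has Hausdorff dimension $s\log2/\log(1/\lambda)$. Take a smooth $\xi:\mathbb R^s\to[0,1]$, supported in $(0,1)^s$ and equal to 1 on these cubes. For positive numbers $a_j$, define
$$P(v)=\sum_{j\ge1}a_j\sum_{i_1,\dots,i_j}\xi\big((T_{i_1}\cdots T_{i_j})^{-1}v\big)\,e_{i_j}\in\mathbb R^{2^s}.$$

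Terms with the same $j$ have disjoint supports, so $P$ is $C^k$ if $\sum_ja_j\lambda^{-jk}<\infty$. On the support of any term, all terms with smaller $j$ have zero derivative. Thus at most one term has a nonzero derivative at any point, and $P$ has maximal rank 1. At the point of $\mathcal C$ with address $(i_1,i_2,\dots)$, its value is $\sum_ja_je_{i_j}$.

For $s=p-r+1$, let $f(x,u,v)$ be the polynomial in $x\in\mathbb R$ with coefficient vector $(u,P(v))$, where $u\in\mathbb R^{r-1}$. This is a SISO model with $p$ parameters and rank $r$.

**Proposition 1.** *For all $1\le r\le p$ and $1\le k<\infty$, some $C^k$ SISO model with $p$ parameters and rank $r$, polynomial in the input, has no equivalent $C^1$ model with fewer parameters than (2). In particular, for every $p\ge2$ there is a $C^1$ model, polynomial in the input, with $H\equiv0$ that is not redundant.*

**Proof.** In Example 3 take $a_j=\tau^j$ with $\tau<\lambda^k$. The set $P(\mathcal C)$ is self-similar under the maps $y\mapsto\tau(e_i+y)$, and its pieces are disjoint because $\tau<1/2$. Its Hausdorff dimension is therefore $s\log2/\log(1/\tau)$. Taking $\lambda$ near $1/2$ and $\tau$ near $\lambda^k$ makes this exceed $\lceil s/k\rceil-1$.

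The coefficients of $f$ are linear combinations of finitely many observations. An equivalent $C^1$ model with $q'$ parameters thus gives a $C^1$ map from an open subset of $\mathbb R^{q'}$ whose image contains $\mathbb R^{r-1}\times P(\mathcal C)$. This set has dimension greater than $q-1$, so $q'\ge q$.

For the last assertion, take $k=1$ and $r<p$. Then $q=p$, while $\operatorname{rank}W\le r<p$. □

**Proposition 2.** *For every $p$, there is a smooth model of rank 1 on $S=\mathbb R^p$ such that no $C^1$ map $\psi:\mathbb R^q\to S$ with $q<p$ makes $f_\psi$ equivalent to $f$.*

**Proof.** In Example 3 take $s=p$ and $a_j=3^{-j^2}$, with $\lambda$ so close to $1/2$ that $\dim\mathcal C>p-1$. Then $P$ is smooth. The coordinates of $P(v)$ sum to $\sum_ja_j$ exactly when $v\in\mathcal C$. Moreover, $P$ is injective on $\mathcal C$, because $a_j>\sum_{i>j}a_i$. So the function given by a point of $\mathcal C$ is given by no other parameter value. Equivalence forces $\psi(\mathbb R^q)\supset\mathcal C$, whence $q\ge p$. □

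By Theorem 2(i), this last model is nevertheless equivalent to a smooth model with one parameter. Hence the continuous substitution in that theorem cannot in general be made $C^1$.

## 7. Conclusion

For analytic and smooth MIMO models on connected open domains, the rank of the parameter derivatives is exactly the least number of parameters needed by a $C^1$ model to realize all their functions. The minimum is attained by one model on Euclidean space, as regular as the original, whose parameters map to admissible values of the original ones. The rank test for redundancy is valid for $C^2$ models and fails for $C^1$ models. Its determinant form is valid when, in addition, the parameter derivatives are analytic in the input.

Two directions remain for future work:

- The substitutions constructed here use countably many pieces and may be far from injective. It would be useful to find finite formulas for common network architectures.
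- For $C^k$ models we obtained a $C^1$ reduction. The least number of parameters that guarantees a $C^l$ reduction, for $1<l\le k$, is not determined here.

## References

[1] R. Balka, T. Keleti, Lipschitz images and dimensions, arXiv:2308.02639.

[2] A. Bostan, P. Dumas, Wronskians and linear independence, Amer. Math. Monthly 117 (2010) 722–727.

[3] H. Cartan, Variétés analytiques réelles et variétés analytiques complexes, Bull. Soc. Math. France 85 (1957) 77–99.

[4] E.A. Catchpole, B.J.T. Morgan, Detecting parameter redundancy, Biometrika 84 (1997) 187–196.

[5] D.J. Cole, B.J.T. Morgan, D.M. Titterington, Determining the parametric structure of models, Math. Biosci. 228 (2010) 16–30.

[6] H. Federer, Geometric Measure Theory, Springer, Berlin, 1969.

[7] J.F. Fernando, On Nash images of Euclidean spaces, Adv. Math. 331 (2018) 627–719.

[8] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, Ann. of Math. 79 (1964) 109–326.

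[9] R. Kaufman, A singular map of a cube onto a square, J. Differential Geom. 14 (1979) 593–594.

[10] N. Meshkat, S. Sullivant, Identifiable reparametrizations of linear compartment models, J. Symbolic Comput. 63 (2014) 46–67.

[11] S.C. Milne, Peano curves and smoothness of functions, Adv. Math. 35 (1980) 129–157.

[12] J. Milnor, Topology from the Differentiable Viewpoint, University Press of Virginia, Charlottesville, 1965.

[13] C.G.T. de A. Moreira, Hausdorff measures and the Morse–Sard theorem, Publ. Mat. 45 (2001) 149–162.

[14] A.P. Morse, The behavior of a function on its critical set, Ann. of Math. 40 (1939) 62–70.

[15] J. Moser, On the volume elements on a manifold, Trans. Amer. Math. Soc. 120 (1965) 286–294.

[16] Z.-Y. Ran, B.-G. Hu, Determining structural identifiability of parameter learning machines, Neurocomputing 127 (2014) 88–97.

[17] Z.-Y. Ran, B.-G. Hu, An identifying function approach for determining parameter structure of statistical learning machines, Neurocomputing 162 (2015) 209–217.

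[18] Z.-Y. Ran, B.-G. Hu, Parameter identifiability in statistical machine learning: a review, Neural Comput. 29 (2017) 1151–1203.

[19] E.D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002) 553–583.

[20] E.D. Sontag, When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined?, arXiv:2612.47474.

[21] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.

[22] P.B.C. Teixeira, Â.T. de Oliveira, F.R.S. de Gusmão, R.F. Nicolette, Collapse functions, parameter redundancy and reduced reparametrization in exponentiated Kumaraswamy-G families, arXiv:2612.04564.

[23] J.-C. Tougeron, Idéaux de fonctions différentiables, Springer, Berlin, 1972.

[24] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, Cambridge, 2009.

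[25] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934) 63–89.

[26] S.-H. Yang, B.-G. Hu, P.-H. Cournède, Structural identifiability of generalized constraint neural network models for nonlinear regression, Neurocomputing 72 (2008) 392–400.

[27] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983) 495–515.
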